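\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}{\mathbf}

\title{Serving Prescribed Buyers in Competitive Equilibria\\ for Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\^anzei, Hosseini and Miltersen characterized the markets with $n$ single-minded buyers and $m$ indivisible goods, one copy of each, that have a competitive equilibrium from equal incomes. We characterize the \emph{sets of buyers} that an equilibrium can serve, by a condition that can be tested in polynomial time. Their theorem is the case of the empty set. Our characterization also holds for unequal budgets, provided that for no good is there a tie for the largest budget among the buyers who demand that good alone. With one such tie, existence is NP-complete. Under the same proviso, we approximate the best equilibrium welfare within a factor $O(\min\{n,\sqrt m\})$. Neither exponent can be improved unless $\mathrm{P}=\mathrm{NP}$, which answers a question of the same authors. For equal incomes, we also extend the existence characterization to all monotone valuations that have a \emph{dominant good}, a class containing single-minded and unit-demand valuations.
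\end{abstract}

\section{Introduction}

A classical way to divide goods is to hand every participant a budget of artificial money and to look for prices that clear the market. With equal budgets the outcome is the \emph{competitive equilibrium from equal incomes} (CEEI), a standard notion of fairness~\cite{Var74}. Unequal budgets model unequal entitlements~\cite{BNT21}. When the goods are indivisible an equilibrium may fail to exist, and for additive valuations it is NP-hard to tell whether it does~\cite{Aziz15,BHM15}.

Br\^anzei, Hosseini and Miltersen~\cite{BHM15} showed that \emph{perfect complements} behave much better. Here each of the $n$ buyers is single-minded: she needs one particular subset of the $m$ goods, and she is \emph{served} if she receives all of it. Their main theorem says that a CEEI exists exactly when $m\ge n$ and no two buyers demand the same single good. The theorem does not say who can be served, and the equilibrium built in its proof may serve one buyer when another equilibrium serves all of them. The same authors obtained a $1/n$ fraction of the best equilibrium welfare in polynomial time and asked for the tight bound.

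Later work has varied the model. Br\^anzei, Lv and Mehta~\cite{BLM16} characterized existence for goods with several copies, keeping equal incomes but allowing money to remain unspent. Babaioff, Nisan and Talgam-Cohen~\cite{BNT21,BNT19} and Segal-Halevi~\cite{SH17} studied generic budgets, for which equilibria exist under lexicographic preferences but not under all monotone ones. Viswanathan, Lev, Patel and Zick~\cite{VLPZ20} treated unit-demand and single-minded buyers with pairwise distinct budgets that need not be spent. We do not claim mere existence in that setting as new. Inamdar, Jain and Pandey~\cite{IJP26} studied envy-freeness under Leontief preferences and showed that the best envy-free welfare is hard to approximate within $n^{1-\epsilon}$.

In this paper we keep the equilibrium notion of~\cite{BHM15}, with one copy of each good and all budgets spent, and we strengthen its characterization. Call a good \emph{contested} if there is a tie for the largest budget among the buyers who demand that good alone. Our main result (Theorem~\ref{thm:main}) applies to single-minded markets with arbitrary budgets and no contested good. It says that a set $W$ of buyers can be served in an equilibrium if and only if two conditions hold. Enough goods must remain for the other buyers, and $W$ must be the unique optimal fractional packing of the goods it uses, with the budgets as weights. Under equal incomes a contested good rules out every equilibrium, so in that case we obtain a complete description of the equilibrium utility profiles. Under unequal incomes some hypothesis is needed: existence is NP-complete with a single contested good.

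The characterization leads to a polynomial-time algorithm that, in the same markets, finds an equilibrium whose welfare is within a factor $\min\{n,2+\sqrt{3m}\}$ of the best one. Factors $n^{1-\epsilon}$ and $m^{1/2-\epsilon}$ are NP-hard to achieve under equal incomes. The second bound holds even when every buyer demands two goods, a case in which welfare maximization without prices is a matching problem.

Finally, we go beyond single-minded buyers. Suppose that incomes are equal and that each buyer has a \emph{dominant good}, which means roughly that it is worth as much to her as all other goods together. Then a CEEI exists if and only if the buyers can be matched to favorite single goods (Theorem~\ref{thm:dominant}). For single-minded buyers this is again the condition of~\cite{BHM15}.

\section{Competitive Equilibrium}

A market has buyers $N=\{1,\dots,n\}$ and indivisible goods $M=\{1,\dots,m\}$, with one copy of each good. Buyer $i$ has a rational budget $B_i>0$ and a monotone utility function $u_i:2^M\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$. An allocation $\vec x=(\vec x_1,\dots,\vec x_n)$ consists of pairwise disjoint bundles. For prices $\vec p\ge0$ we write $\vec p(S)=\sum_{j\in S}p_j$. The pair $(\vec x,\vec p)$ is an \emph{equilibrium} if:
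\begin{itemize}
\item $\vec p(\vec x_i)=B_i$ for every buyer $i$;
\item every unallocated good has price zero;
\item $u_i(S)\le u_i(\vec x_i)$ for every buyer $i$ and every bundle $S$ with $\vec p(S)\le B_i$.
\end{itemize}
A CEEI is an equilibrium of a market in which every budget is $1$.

We use two simple facts throughout. In an equilibrium every bundle is nonempty, so $m\ge n$. Also, no price exceeds the largest budget. Table~\ref{tab:results} lists our results.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{2.7cm}|p{4.2cm}|p{7.8cm}|}
\hline
\textbf{Valuations} & \textbf{Budgets} & \textbf{Result}\\ \hline\hline
Single-minded & arbitrary, with no contested good & servable sets characterized (Theorem~\ref{thm:main}); welfare within $O(\min\{n,\sqrt m\})$ (Theorem~\ref{thm:approx})\\ \hline
Single-minded & equal & all utility profiles characterized (Corollary~\ref{cor:exact}); $n^{1-\epsilon}$ and $m^{1/2-\epsilon}$ are NP-hard (Theorem~\ref{thm:inapprox})\\ \hline
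Single-minded & arbitrary & existence is NP-complete (Theorem~\ref{thm:contested})\\ \hline
Dominant good & equal & existence characterized (Theorem~\ref{thm:dominant})\\ \hline
Essential good & arbitrary, with no contested good & equilibrium exists if and only if $m\ge n$ (Theorem~\ref{thm:essential})\\ \hline
\end{tabular}
\caption{Results for markets with $n$ buyers and $m$ goods in unit supply.}
\label{tab:results}
\end{table}

\section{Perfect Complements}

With one copy of each good, a buyer with Leontief utility is single-minded. She has a nonempty \emph{demand set} $D_i\subseteq M$ and a rational value $w_i>0$, and $u_i(S)$ is $w_i$ if $D_i\subseteq S$ and $0$ otherwise. She is \emph{served} if $D_i\subseteq\vec x_i$. The third equilibrium condition then says that $\vec p(D_i)>B_i$ for every buyer $i$ who is not served.

\begin{definition}[Servable Set]
A set $W\subseteq N$ is \emph{servable} if some equilibrium serves every buyer in $W$.
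\end{definition}

\begin{definition}[Contested Good]\label{def:contested}
A good $j$ is \emph{contested} if, among the buyers with $u_i(\{j\})>0$, the largest budget is held by at least two buyers.
\end{definition}

For single-minded buyers, $u_i(\{j\})>0$ means $D_i=\{j\}$. With pairwise distinct budgets no good is contested. With equal budgets a contested good rules out an equilibrium, since two buyers can afford it and at most one receives it.

For $W\subseteq N$ define
\[
U(W)=\bigcup_{i\in W}D_i,\qquad T(W)=\{\ell\in N\setminus W: D_\ell\subseteq U(W)\}.
\]
The buyers in $T(W)$ are those who must be priced out using only the money of $W$. Consider the packing program
\[
P(W):\qquad \max\sum_{i\in W\cup T(W)}B_iy_i
\quad\text{s.t.}\quad
\sum_{\substack{i\in W\cup T(W)\\ j\in D_i}}y_i\le1\ \ (j\in U(W)),\qquad \vec y\ge0 .
\]
The indicator vector $\vec 1_W$ is feasible exactly when the sets $D_i$, $i\in W$, are pairwise disjoint.

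\begin{theorem}\label{thm:main}
Consider a market with single-minded buyers, arbitrary budgets and no contested good. A set $W\subseteq N$ is servable if and only if:
\begin{itemize}
\item[(a)] $\sum_{i\in W}(|D_i|-1)\le m-n$, and
\item[(b)] $\vec 1_W$ is feasible for $P(W)$ and is its unique optimal solution.
\end{itemize}
In polynomial time one can test these conditions and, if they hold, compute an equilibrium that serves $W$.
\end{theorem}

For $W=\emptyset$, condition (b) is vacuous and (a) reads $m\ge n$. With equal budgets this is Theorem~4 of~\cite{BHM15}. Condition (b) is reminiscent of the criterion of Bikhchandani and Mamer~\cite{BM97} for Walrasian equilibria with quasi-linear utilities. Here the weights are budgets, the optimum must be unique, and every buyer who needs even one good outside $U(W)$ is left out of the program.

We first translate (b) into prices. \emph{Local prices} for $W$ are strictly positive prices $\vec q$ on $U(W)$ such that $\vec q(D_i)=B_i$ for $i\in W$ and $\vec q(D_\ell)>B_\ell$ for $\ell\in T(W)$.

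\begin{lemma}\label{lem:local}
Suppose that the sets $D_i$, $i\in W$, are pairwise disjoint. The following are equivalent:
\begin{itemize}
\item[(1)] there is $\vec q\ge0$ on $U(W)$ with $\vec q(D_i)\le B_i$ for $i\in W$ and $\vec q(D_\ell)>B_\ell$ for $\ell\in T(W)$;
\item[(2)] $\vec 1_W$ is the unique optimal solution of $P(W)$;
\item[(3)] $W$ has local prices.
\end{itemize}
In polynomial time one can find local prices or determine that there are none.
\end{lemma}
\begin{proof}
The case $W=\emptyset$ is trivial, and (3) clearly implies (1).

$(1)\Rightarrow(2)$. By raising one price in each $D_i$, $i\in W$, we may assume that $\vec q(D_i)=B_i$ for all $i\in W$. Every feasible $\vec y$ satisfies
\[
\sum_iB_iy_i\le\sum_i\vec q(D_i)\,y_i\le\vec q(U(W))=\sum_{i\in W}B_i ,
\]
so $\vec 1_W$ is optimal. The first inequality is strict if $y_\ell>0$ for some $\ell\in T(W)$. Hence every optimal solution is supported on $W$. Its entries are at most $1$, so it equals $\vec 1_W$.

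$(2)\Rightarrow(3)$. The dual of $P(W)$ minimizes $\vec q(U(W))$ subject to $\vec q\ge0$ and $\vec q(D_i)\ge B_i$ for $i\in W\cup T(W)$. We use the strict complementarity theorem of Goldman and Tucker~\cite{GT56}: a dual pair of feasible linear programs has optimal solutions in which each variable is positive if and only if the corresponding constraint of the other program is tight. The primal solution in such a pair must be $\vec 1_W$. It makes every packing constraint tight, so the dual solution $\vec q$ is strictly positive. Its support is $W$, so the dual constraints are tight on $W$ and strict on $T(W)$. Thus $\vec q$ is a vector of local prices.

To find local prices, maximize $\eta$ subject to $\eta\le1$, $q_j\ge\eta$ for $j\in U(W)$, $\vec q(D_i)=B_i$ for $i\in W$, and $\vec q(D_\ell)\ge B_\ell+\eta$ for $\ell\in T(W)$. They exist exactly when the optimum is positive.
\end{proof}

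Algorithm~\ref{alg:complete} extends local prices to an equilibrium. It uses a device from~\cite{BHM15}: a buyer is priced out of her demand set by selling her one of its goods for her whole budget. Giving priority to richer buyers is also standard~\cite{BNT19,VLPZ20}.

\begin{algorithm}[h!]
\caption{\textsc{Complete-Equilibrium}$(W,\vec q)$}
\label{alg:complete}
\begin{algorithmic}[1]
\State Give $D_i$ to each $i\in W$, at the local prices $\vec q$.
\State If $W=N$, leave the other goods unallocated at price zero and stop.
\State Each buyer $i\notin W\cup T(W)$ points at an arbitrary good $e_i\in D_i\setminus U(W)$.
\State Give each good $j$ that is pointed at to a richest buyer pointing at it, breaking ties in favor of buyers with $u_i(\{j\})>0$. Set $p_j$ to her budget and call her a \emph{holder}.
\State Let $Z$ be the set of buyers who have no good yet, and $F$ the set of unallocated goods.
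\If{$Z\ne\emptyset$}
\State Split $F$ into nonempty bundles $\vec x_i$, $i\in Z$. Price each good of $\vec x_i$ at $B_i/|\vec x_i|$.
\ElsIf{$F\ne\emptyset$}
\State Choose a holder $z$, and let $\epsilon$ be half of the smallest price set so far.
\State Add $F$ to $\vec x_z$, price each good of $F$ at $\epsilon/|F|$, and lower $p_{e_z}$ by $\epsilon$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(\Longrightarrow)$ Let $(\vec x,\vec p)$ be an equilibrium that serves $W$. The sets $D_i$, $i\in W$, are disjoint and every other buyer owns a good. Hence $\sum_{i\in W}|D_i|+n-|W|\le m$, which is (a). For $i\in W$ we have $\vec p(D_i)\le B_i$. A buyer $\ell\in T(W)$ is not served, so $\vec p(D_\ell)>B_\ell$. Lemma~\ref{lem:local} now gives (b).

$(\Longleftarrow)$ Take local prices from Lemma~\ref{lem:local} and run Algorithm~\ref{alg:complete}. If $W=N$, every buyer is served and spends her budget, and we are done. Assume $W\ne N$, and let $H$ be the set of holders. By (a),
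\[
|F|=m-|U(W)|-|H|\ge n-|W|-|H|=|Z|,
\]
so $F$ can be split as required. If $Z=\emptyset$, then $H=N\setminus W$ is nonempty, so $z$ can be chosen.

\medskip\noindent\textsc{Budgets and goods.} By construction every good is allocated at a strictly positive price, and every buyer pays exactly her budget.

\medskip\noindent\textsc{Optimality.} Let $i$ be a buyer who is not served, so $i\notin W$. We show that $\vec p(D_i)>B_i$.
\begin{itemize}
\item \emph{Case 1: $i\in T(W)$.} Prices on $U(W)$ are never changed, so $\vec p(D_i)=\vec q(D_i)>B_i$.

\item \emph{Case 2: $i$ is a holder.} Then $D_i$ contains $e_i$ and some good $j\notin\vec x_i$. If the price of $e_i$ was not lowered, then $\vec p(D_i)\ge B_i+p_j>B_i$. Otherwise $i=z$ and $j\notin F\cup\{e_z\}$. Then $p_j\ge2\epsilon$, and $\vec p(D_i)\ge B_i-\epsilon+2\epsilon>B_i$.

\item \emph{Case 3: $i\in Z\setminus T(W)$.} Since $Z\ne\emptyset$, no price was lowered. The good $e_i$ went to a holder $h\ne i$ at price $B_h\ge B_i$. As all prices are positive, we are done if $B_h>B_i$ or $|D_i|\ge2$. Otherwise $B_h=B_i$ and $D_i=\{e_i\}$, and the tie-breaking rule gives $D_h=\{e_i\}$. Since $e_i\notin U(W)$, every buyer with demand set $\{e_i\}$ lies outside $W\cup T(W)$ and points at $e_i$, so her budget is at most $B_h$. Thus $e_i$ is contested, a contradiction.
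\end{itemize}
The output is therefore an equilibrium that serves $W$. Condition (b) is tested by checking disjointness and applying Lemma~\ref{lem:local}, and Algorithm~\ref{alg:complete} runs in polynomial time.
\end{proof}

\begin{example}
Take six goods and four buyers, with $D_1=\{1,2\}$, $D_2=\{3,4\}$, $D_3=\{1,3\}$ and $D_4=\{2,4\}$. The set $W=\{1,2\}$ satisfies (a), and it is envy-free to serve $W$ and give goods $5$ and $6$ to the other two buyers. With equal budgets $W$ is nevertheless not servable, because $y_3=y_4=1$ is a second optimum of $P(W)$. If $B_1$ is raised to $2$, then $\vec q=(1,1,\frac12,\frac12)$ are local prices, and Algorithm~\ref{alg:complete} completes them with $p_5=p_6=1$.
\end{example}

\begin{corollary}
Given a market with single-minded buyers, $m\ge n$ and no contested good, one can compute in polynomial time an equilibrium that no other equilibrium Pareto dominates.
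\end{corollary}
\begin{proof}
Start from $W=\emptyset$ and scan the buyers once, adding each one if the set stays servable. Subsets of servable sets are servable, so the final set is a maximal servable set. An equilibrium that serves it cannot be dominated by another equilibrium.
\end{proof}

For equal incomes we can also prescribe who is \emph{not} served. This determines all utility profiles that occur in equilibrium.

\begin{corollary}\label{cor:exact}
Consider single-minded buyers with equal budgets. There is a CEEI whose set of served buyers is exactly $W$ if and only if no good is contested, (a) and (b) hold, and:
\begin{itemize}
\item[(c)] $W$ contains every buyer $i$ with $|D_i|=1$;
\item[(d)] $W\ne\emptyset$, or the demand sets of some two buyers intersect.
\end{itemize}
\end{corollary}
\begin{proof}
We have seen that the first three conditions are necessary. Condition (c) is necessary because no price exceeds $1$. If all demand sets are disjoint, then $\sum_i\vec p(D_i)\le\vec p(M)=n$, so some buyer can afford her demand set and is served. This gives (d).

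Conversely, run Algorithm~\ref{alg:complete}. The buyers in $Z$ are not served, because each needs a good that someone else owns. By (c), a holder who owns only one good is not served either. So we are done unless the last branch of the algorithm is executed.

If $W=\emptyset$, use (d) to let two buyers point at the same good. Then $Z\ne\emptyset$ and the last branch is avoided. If $W\ne\emptyset$, replace the last branch as follows. Choose $k\in W$, halve the price of one good in $D_k$, and give $F$ to $k$, spreading the money saved evenly over $F$. All prices remain positive. Since $Z=\emptyset$, every buyer outside $W$ is a holder, and her demand set contains a good of price $1$ and at least one more good. She therefore cannot afford it, and the outcome is a CEEI that serves exactly $W$.
\end{proof}

With unequal budgets a contested good need not rule out an equilibrium, since a richer buyer may purchase it. The next result shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently testable characterization covers all such markets, even for $W=\emptyset$.

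\begin{theorem}\label{thm:contested}
Deciding whether a market with single-minded buyers has an equilibrium is NP-complete in each of the following cases:
\begin{itemize}
\item[(i)] exactly one good is contested and $m=n$;
\item[(ii)] all demand sets have size at most two and all budgets lie in $\{1,1+\delta\}$, for any fixed rational $\delta\in(0,\frac12]$.
\end{itemize}
\end{theorem}
\begin{proof}
For a fixed allocation, the equilibrium conditions are polynomially many linear constraints on the prices, some of them strict. They can be tested by linear programming, so the problem is in NP.

(i) We reduce from \textsc{Vertex Cover}~\cite{GJ79}:
\begin{quote}\emph{Given a graph $G=(V,E)$ and an integer $k$, is there a set of $k$ vertices that meets every edge?}\end{quote}
We may assume $1\le k\le\min\{|V|,|E|\}$. Put $t=|E|+2-k\ge2$. The goods are the vertices, a good $c$, and a set $A$ of $t$ further goods. The buyers are:
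\begin{itemize}
\item a buyer $r$ with demand set $A$ and budget $2t-1\ge3$;
\item two buyers with demand set $\{c\}$ and budget $2$;
\item for each edge $uv$, a buyer with demand set $\{u,v\}$ and budget $2$;
\item $|V|-k$ buyers with demand set $\{c\}$ and budget $1$.
\end{itemize}
Only $c$ is contested, and $m=n=|V|+|E|+3-k$.

In an equilibrium each buyer owns exactly one good, priced at her budget. Some buyer with budget $2$ who demands $c$ is not served, so $p_c>2$ and $r$ owns $c$. Then $\vec p(A)>2t-1$, which forces every good of $A$ to cost $2$. There are $t+k$ buyers with budget $2$, so exactly $k$ vertices cost $2$ and the others cost $1$. No edge buyer is served, so $p_u+p_v>2$ for each edge $uv$. The vertices of price $2$ thus form a cover.

Conversely, take a cover of size $k$. Give $c$ to $r$, the goods of $A$ and of the cover to the buyers with budget $2$, and the other vertices to the buyers with budget $1$. Each buyer gets one good, priced at her budget. Nobody can afford her demand set, so this is an equilibrium.

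(ii) We reduce from \textsc{Independent Set}~\cite{GJ79}:
\begin{quote}\emph{Given a graph $G=(V,E)$ and an integer $k$, are there $k$ pairwise nonadjacent vertices?}\end{quote}
The goods are the vertices, goods $c_1,\dots,c_k$, and $|E|+2k$ goods that nobody demands. Each vertex $v$ has a buyer with demand set $\{v\}$ and budget $1+\delta$. Each edge $uv$ has a buyer with demand set $\{u,v\}$ and budget $1$. Each good $c_a$ has two buyers with demand set $\{c_a\}$ and budget $1$.

In an equilibrium no price exceeds $1+\delta$, so every vertex buyer owns her vertex. Each $c_a$ costs more than $1$, so $c_1,\dots,c_k$ belong to $k$ different vertex buyers. Their vertices cost less than $\delta\le\frac12$ each. No edge buyer is served, so $p_u+p_v>1$ for each edge $uv$. These $k$ vertices are therefore independent.

Conversely, let $\{v_1,\dots,v_k\}$ be independent. Give $\{v_a,c_a\}$ to the buyer of $v_a$, at prices $0$ and $1+\delta$. Give every other vertex to its buyer at price $1+\delta$. Give each remaining buyer one undemanded good at price $1$. All vertex buyers are served, and every other demand set costs at least $1+\delta$.
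\end{proof}

We turn to the \emph{social welfare} $\sum_iu_i(\vec x_i)$, which is the total value of the served buyers. Maximizing it over equilibria is NP-hard~\cite{BHM15}. Without prices the problem is weighted set packing, which has an $O(\sqrt m)$-approximation~\cite{Hal00,LOS02}. A good packing, however, may contain no two buyers who can be served together, as we see below. Theorem~\ref{thm:main} lets us reach the same order of approximation in spite of this. The algorithm and its proof are in the appendix.

\begin{theorem}\label{thm:approx}
Consider a market with single-minded buyers, arbitrary values and budgets, $m\ge n$ and no contested good. Let $d=\max_i|D_i|$ and
\[
\rho=\min\left\{n,\ 2+\sqrt{m+2n},\ 2+d+\sqrt{2n}\right\}.
\]
A deterministic polynomial-time algorithm computes an equilibrium whose welfare is at least $1/\rho$ times that of every equilibrium. If the budgets are equal, its welfare is also at least $1/\rho$ times that of every envy-free allocation with nonempty bundles.
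\end{theorem}

The exponents of $m$ and $n$ in the bound $O(\min\{n,\sqrt m\})$ are optimal.

\begin{theorem}\label{thm:inapprox}
Fix $\epsilon\in(0,\frac12)$. Consider markets with single-minded buyers, equal budgets and unit values in which a CEEI exists. It is NP-hard to approximate the largest welfare of a CEEI
\begin{itemize}
\item[(i)] within a factor $m^{1/2-\epsilon}$, even if every demand set has size two;
\item[(ii)] within a factor $n^{1-\epsilon}$.
\end{itemize}
\end{theorem}
\begin{proof}
Zuckerman~\cite{Zuc07} proved that for every $\epsilon>0$ it is NP-hard to approximate the independence number $\alpha(G)$ of a graph $G=(V,E)$ with $\nu$ vertices within $\nu^{1-\epsilon}$. In each part we build a market with no contested good whose best CEEI has welfare $\alpha(G)$.

(i) We adapt a construction familiar from induced matchings~\cite{CLN13}. There are two goods $a_v,b_v$ for each vertex $v$, and $4|E|$ goods that nobody demands. Each vertex $v$ has a buyer with demand set $\{a_v,b_v\}$. Each edge $uv$ has two buyers with demand set $\{a_u,b_v\}$ and two with demand set $\{a_v,b_u\}$. Thus $m-n=\nu$ and $m=2\nu+4|E|\le2\nu^2$.

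No CEEI serves an edge buyer, since her twin could afford the same set. Suppose that the buyers of adjacent vertices $u,v$ were both served. Then $a_u,b_u,a_v,b_v$ would cost at most $2$ in total, and some edge buyer could afford her demand set. So the served buyers form an independent set. Conversely, an independent set $W$ of vertex buyers satisfies (a), has disjoint demand sets, and has $T(W)=\emptyset$. It is servable by Theorem~\ref{thm:main}. Finally, $m^{1/2-\epsilon}\le\sqrt2\,\nu^{1-2\epsilon}\le\nu^{1-\epsilon}$ for large $\nu$.

(ii) This part uses the set packing reduction of~\cite{BHM15}, which gives the same bound for envy-free allocations in~\cite{IJP26}. The goods are $V\cup E$. The buyer of vertex $v$ demands $v$ and its incident edges, so $n=\nu$. Served buyers have disjoint demand sets and hence form an independent set. Conversely, an independent set $W$ has disjoint demand sets, $T(W)=\emptyset$, and $\sum_{v\in W}\deg(v)\le|E|=m-n$. It is therefore servable.
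\end{proof}

Apply construction (i) to a complete graph, so that $m=2\nu^2$. Serving all vertex buyers and giving one undemanded good to each edge buyer is envy-free and has welfare $\nu=\sqrt{m/2}$, while every CEEI has welfare at most $1$. Together with Theorem~\ref{thm:approx}, this shows that the worst-case ratio between the best envy-free allocation with nonempty bundles and the best CEEI is $\Theta(\sqrt m)$.

\section{Dominant Goods}

We now allow monotone utilities that are not single-minded. Algorithms access them through value queries. Let $\mu_i=\max_{j\in M}u_i(\{j\})$, and call $j$ a \emph{favorite} of buyer $i$ if $u_i(\{j\})=\mu_i$. If $\mu_i=0$, then every good is a favorite of $i$.

\begin{definition}[Dominant and Essential Goods]\label{def:dominant}
A favorite $g$ of buyer $i$ is \emph{dominant} for $i$ if every nonempty bundle $S\subseteq M\setminus\{g\}$ satisfies $u_i(S)\le\mu_i$, with equality only if $S$ contains a favorite of $i$. A good $g$ is \emph{essential} for $i$ if $u_i(M\setminus\{g\})=0$.
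\end{definition}

An essential good is dominant. A buyer with an essential good cannot do without one item, such as a machine, and may have arbitrary monotone preferences over the accessories that go with it. Single-minded buyers are a special case. Unit-demand buyers also have dominant goods. So does any buyer who strictly prefers some good to all the others together, as under lexicographic preferences. The next theorem allows any mixture of these types.

\begin{theorem}\label{thm:dominant}
Consider a market with equal budgets in which every buyer has a dominant good. A CEEI exists if and only if there is an injective map $\sigma:N\to M$ such that $\sigma(i)$ is a favorite of $i$ for every $i$. In polynomial time one can decide this and compute a CEEI if there is one.
\end{theorem}
\begin{proof}
$(\Longrightarrow)$ In a CEEI every single good is affordable, so $u_i(\vec x_i)\ge\mu_i$. The bundle $\vec x_i$ is nonempty. Either it contains a dominant good of $i$, which is a favorite, or it contains a favorite by the equality clause of Definition~\ref{def:dominant}. Choosing a favorite from each bundle gives $\sigma$.

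$(\Longleftarrow)$ For each $i$ choose a favorite $g_i$ with $u_i(M\setminus\{g_i\})\le\mu_i$. Such a good exists and can be found with $2m$ queries. As long as some $g_i$ is outside the image of $\sigma$, redefine $\sigma(i)=g_i$. Each step increases the number of buyers with $\sigma(i)=g_i$, so after at most $n$ steps all the goods $g_i$ are in the image.

We next arrange that some buyer $z$ has $\sigma(z)\ne g_i$ for all $i\ne z$. If $g_1,\dots,g_n$ are distinct, set $\sigma(i)=g_i$ for all $i$ and take any $z$. Otherwise the set $\{g_1,\dots,g_n\}$ has fewer than $n$ elements, and we take $z$ with $\sigma(z)$ outside it.

Give $\sigma(i)$ to each buyer $i\ne z$ at price $1$. Give all remaining goods to $z$, at equal prices that sum to $1$. All goods are sold at positive prices and all budgets are spent. By monotonicity, $u_i(\vec x_i)\ge\mu_i$ for every $i$. Now consider a buyer $i$ and a bundle $S$ with $\vec p(S)\le1$.
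\begin{itemize}
\item If $g_i\notin S$, then $u_i(S)\le u_i(M\setminus\{g_i\})\le\mu_i$.
\item If $S\not\subseteq\vec x_z$, then $S$ contains a good of price $1$ and nothing else, so $u_i(S)\le\mu_i$.
\item Otherwise $g_i\in S\subseteq\vec x_z$. The only good of $\vec x_z$ in the image of $\sigma$ is $\sigma(z)$, so $g_i=\sigma(z)$. Hence $i=z$, and $u_z(S)\le u_z(\vec x_z)$.
\end{itemize}
Every bundle is thus optimal for its owner. Finding $\sigma$ is a bipartite matching problem.
\end{proof}

For a single-minded buyer, the favorites are her one demanded good if $|D_i|=1$, and all goods otherwise. The map $\sigma$ then exists exactly when the two conditions of~\cite{BHM15} hold. With essential goods, the budgets may be unequal as well.

\begin{theorem}\label{thm:essential}
Consider a market with arbitrary budgets in which every buyer has an essential good and no good is contested. An equilibrium exists if and only if $m\ge n$, and it can then be computed in polynomial time.
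\end{theorem}
\begin{proof}
We know that $m\ge n$ is necessary. If it holds, run Algorithm~\ref{alg:complete} with $W=T(W)=\emptyset$, letting each buyer $i$ point at an essential good $e_i$. As before, all goods are sold at positive prices and all budgets are spent. Only bundles that contain $e_i$ have positive utility for $i$.

For a holder $i$ whose price was not lowered, the only affordable such bundle is $\{e_i\}$, which she owns. If the last branch is executed, buyer $z$ has $\epsilon$ left after paying for $e_z$, and every good outside $\vec x_z$ costs at least $2\epsilon$. So every affordable bundle containing $e_z$ is a subset of $\vec x_z$.

Finally let $i\in Z$. The holder $h$ of $e_i$ pays $B_h\ge B_i$ for it. Buyer $i$ can therefore obtain positive utility only if $B_h=B_i$ and $u_i(\{e_i\})>0$. In that case the tie-breaking rule gives $u_h(\{e_i\})>0$. A buyer who values $\{e_i\}$ positively has no essential good other than $e_i$, so she points at $e_i$ and her budget is at most $B_h$. Thus $e_i$ would be contested.
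\end{proof}

The equality clause in Definition~\ref{def:dominant} cannot be removed without losing tractability.

\begin{theorem}
Deciding whether a CEEI exists is NP-complete when each buyer lists at most two sets and has utility $1$ for bundles that contain one of them and $0$ for all others. This holds even if every buyer $i$ has a good $g$ with $u_i(\{g\})\ge u_i(M\setminus\{g\})$.
\end{theorem}
\begin{proof}
Membership in NP follows as in Theorem~\ref{thm:contested}. Take an instance $(G,k)$ of \textsc{Independent Set} with no isolated vertices, and let $E_v$ be the set of edges at vertex $v$. The goods are the edges and, for each $v$, a good $g_v$ and a private set $P_v$ of $\deg(v)+1$ goods. Thus $m=2|V|+3|E|$. Each vertex $v$ has two buyers. The first lists $\{g_v\}$ and $E_v$, and the second lists $\{g_v\}$ and $P_v$. There are also $|E|+k$ filler buyers, who list only $M$. The good $g$ in the statement is $g_v$ for the buyers of $v$, and any good for a filler.

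In a CEEI each $g_v$ is affordable, so both buyers of $v$ have utility $1$. Let $I$ be the set of vertices $v$ whose first buyer owns all of $E_v$. It is independent. For $v\in I$ the two buyers own at least $\deg(v)+1$ goods. For $v\notin I$ the first owns $g_v$, so the second owns $P_v$, and together they own at least $\deg(v)+2$ goods. Each filler owns a good. Hence
\[
\bigl(2|E|+2|V|-|I|\bigr)+\bigl(|E|+k\bigr)\le 2|V|+3|E|,
\]
that is, $|I|\ge k$.

Conversely, let $I$ be independent of size $k$. For $v\in I$, give $E_v$ to the first buyer and $g_v$ to the second. For $v\notin I$, give $g_v$ to the first and $P_v$ to the second. Exactly $|E|+k$ goods remain, one for each filler. Spread each budget evenly over its bundle. The vertex buyers have utility $1$, and the fillers cannot afford $M$, which costs $n>1$.
\end{proof}

\section{Appendix}

This section proves Theorem~\ref{thm:approx}. Put $s=m-n$ and $c_i=|D_i|-1$. For a set $I$ of buyers write $c(I)=\sum_{i\in I}c_i$ and $w(I)=\sum_{i\in I}w_i$. Call buyer $i$ \emph{eligible} if $\{i\}$ is servable. By Theorem~\ref{thm:main}, the set $\mathcal E$ of eligible buyers can be computed in polynomial time, and $c_i\le s$ for every $i\in\mathcal E$.

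The difficulty is that one demand set can be covered by the demand sets of many served buyers together. We prevent this with a small family of pairwise conflicts. For every buyer $\ell\in N$, fix a good $a_\ell\in D_\ell$ and let
\[
\mathcal E_\ell=\{i\in\mathcal E: a_\ell\in D_i,\ D_\ell\not\subseteq D_i\}.
\]
For each $i\in\mathcal E_\ell$, fix a good $g(\ell,i)\in D_\ell\setminus D_i$. The \emph{conflict graph} has vertex set $\mathcal E$ and two kinds of undirected edges:
\begin{itemize}
\item an \emph{overlap edge} joins distinct buyers $i,k$ with $D_i\cap D_k\ne\emptyset$;
\item for each $\ell\in N$ and $i\in\mathcal E_\ell$, a \emph{cover edge} joins $i$ to every $k\in\mathcal E$ with $g(\ell,i)\in D_k$.
\end{itemize}

\begin{lemma}\label{lem:indep}
In a market as in Theorem~\ref{thm:approx}, every independent set $I$ of the conflict graph with $c(I)\le s$ is servable.
\end{lemma}
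\begin{proof}
The sets $D_i$, $i\in I$, are disjoint. By Theorem~\ref{thm:main} and Lemma~\ref{lem:local}, each $\{i\}$ with $i\in I$ has local prices on $D_i$. Combine them into a vector $\vec q$ on $U(I)$.

Let $\ell\in T(I)$, and let $i\in I$ be the buyer with $a_\ell\in D_i$. If $D_\ell\not\subseteq D_i$, then $g(\ell,i)$ lies in $U(I)\setminus D_i$, so a cover edge joins $i$ to another member of $I$. This is impossible, so $D_\ell\subseteq D_i$. Then $\ell\in T(\{i\})$ and $\vec q(D_\ell)>B_\ell$. Thus $\vec q$ are local prices for $I$, and $I$ is servable by Lemma~\ref{lem:local} and Theorem~\ref{thm:main}.
\end{proof}

We round a solution of the linear program
\begin{equation}\label{eq:lp}
L=\max\Bigl\{\sum_{i\in\mathcal E}w_iy_i\ :\ \sum_{i\in\mathcal E:\,j\in D_i}y_i\le1\ \ (j\in M),\quad \sum_{i\in\mathcal E}c_iy_i\le s,\quad \vec y\ge0\Bigr\}.
\end{equation}
The greedy step in the next lemma is the usual argument for weighted Tur\'an-type bounds~\cite{STY03,KOHH05}, with degrees measured by $\vec y$. It works here because each buyer $\ell$ contributes only constant fractional weight to the cover edges, however large $D_\ell$ is.

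\begin{lemma}\label{lem:round}
Let $\vec y\ne0$ be feasible for~\eqref{eq:lp}, with support $S$ and objective value $L'$. Suppose that $w_i\le\tau$ for all $i\in S$. In polynomial time one can find an independent set $I\subseteq S$ of the conflict graph with
\[
w(I)\ge\frac{(L')^2}{\min\{m\tau,\,dL'\}+2n\tau}.
\]
\end{lemma}
\begin{proof}
For $i\in S$, let $\Gamma(i)$ consist of $i$ and its neighbors in $S$, and put $t_i=\sum_{k\in\Gamma(i)}y_k>0$. We first bound
\[
Q=\sum_{i\in S}w_iy_it_i=\sum_{i\in S}\sum_{k\in\Gamma(i)}w_iy_iy_k .
\]
The ordered pairs $(i,k)$ with $D_i\cap D_k\ne\emptyset$, including those with $i=k$, contribute at most
\[
\sum_{j\in M}\Bigl(\sum_{i:\,j\in D_i}w_iy_i\Bigr)\Bigl(\sum_{k:\,j\in D_k}y_k\Bigr)
\le\sum_{j\in M}\ \sum_{i:\,j\in D_i}w_iy_i\le\min\{m\tau,\,dL'\}.
\]
For each $\ell\in N$, the packing constraints of the goods $g(\ell,i)$ and of $a_\ell$ give
\[
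\sum_{i\in\mathcal E_\ell}y_i\sum_{k:\,g(\ell,i)\in D_k}y_k\le\sum_{i\in\mathcal E_\ell}y_i\le1 .
\]
Each edge occurs in $Q$ in two orders, so the cover edges contribute at most $2n\tau$. Hence $Q\le\min\{m\tau,dL'\}+2n\tau$.

Scan $S$ in nonincreasing order of $w_i/t_i$, and add a buyer to $I$ if none of her neighbors has been added. Every $k\in S$ then lies in $\Gamma(i)$ for some $i\in I$ with $w_i/t_i\ge w_k/t_k$. Therefore
\[
w(I)=\sum_{i\in I}\frac{w_i}{t_i}\sum_{k\in\Gamma(i)}y_k\ \ge\ \sum_{k\in S}\frac{w_ky_k}{t_k}\ \ge\ \frac{(L')^2}{Q},
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\begin{algorithm}[h!]
\caption{\textsc{Select-Buyers}}
\label{alg:select}
\begin{algorithmic}[1]
\State Compute $\mathcal E$. If $\mathcal E=\emptyset$, \textbf{return} $\emptyset$.
\State Compute an optimal solution $\vec y$ of~\eqref{eq:lp}, and let $i^*$ be an eligible buyer of largest value.
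\State $r\gets\min\{\sqrt{m+2n},\ d+\sqrt{2n}\}$ and $\tau\gets L/(r+2)$.
\State If $w_{i^*}\ge\tau$, \textbf{return} $\{i^*\}$.
\State Set $y_i\gets0$ for every $i$ with $s\,w_i<2\tau c_i$. \label{line:filter}
\State Apply Lemma~\ref{lem:round} to $\vec y$ to obtain an independent set $I$.
\State Sort $I$ by nonincreasing $c_i$, and let $I'$ be the longest prefix with $c(I')\le s$.
\State \textbf{return} $I'$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Run Algorithm~\ref{alg:select}. The set it returns is servable, by Theorem~\ref{thm:main}, by eligibility, or by Lemma~\ref{lem:indep}. Compute an equilibrium that serves this set. All steps take polynomial time. In particular, comparisons with $\tau$ involve one square root and can be done exactly by squaring.

\medskip\noindent\textsc{The benchmarks are at most $L$.} The buyers served in an equilibrium are eligible, have disjoint demand sets and satisfy (a). Their indicator vector is thus feasible for~\eqref{eq:lp}. Now suppose that the budgets are equal, and consider an allocation with nonempty bundles that is envy-free, meaning that $u_i(\vec x_i)\ge u_i(\vec x_k)$ for all $i,k$. Its served buyers also have disjoint demand sets and satisfy (a). If $i$ is served, then $T(\{i\})=\emptyset$, because a member of this set would envy $i$. So $i$ is eligible by Theorem~\ref{thm:main}, and the indicator vector is again feasible.

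If $\mathcal E=\emptyset$, both benchmarks are zero. Otherwise $L>0$, and $L\le nw_{i^*}$ because $y_i\le1$ for all $i$. It suffices to show that the returned set has value at least $\max\{w_{i^*},\tau\}$, since this is at least $L/\rho$. This is clear if $w_{i^*}\ge\tau$. Assume $w_{i^*}<\tau$. We show that $w(I')\ge\tau$.

\medskip\noindent\textsc{The value of $I$.} If $s=0$, then $c_i=0$ for all $i\in\mathcal E$ and line~\ref{line:filter} changes nothing. If $s>0$, that line lowers the objective by at most $(2\tau/s)\sum_ic_iy_i\le2\tau$. The remaining value is therefore $L'=\lambda\tau$ with $\lambda\ge r$, and Lemma~\ref{lem:round} gives
\[
w(I)\ge\tau\cdot\frac{\lambda^2}{\min\{m,d\lambda\}+2n}.
\]
If $\lambda\ge\sqrt{m+2n}$, the fraction is at least $1$. If $\lambda\ge d+\sqrt{2n}$, then $\lambda(\lambda-d)\ge2n$, and the fraction is again at least $1$. So $w(I)\ge\tau$.

\medskip\noindent\textsc{The value of $I'$.} If $I'=I$ we are done. Otherwise $c(I)>s$. Since each $c_i$ is at most $s$, it follows that $s>0$ and $I'\ne\emptyset$. The first buyer $k$ after the prefix satisfies $c_k\le c(I')$ and $c(I')+c_k>s$, so $c(I')>s/2$. Every member of $I'$ survived line~\ref{line:filter}, and therefore
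\[
w(I')\ge\frac{2\tau}{s}\,c(I')>\tau. \qedhere
\]
\end{proof}

\end{document}
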